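\documentclass{llncs}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb}
\usepackage{bussproofs}
\usepackage[colorlinks]{hyperref}

\newcommand{\GS}{\textsf{GS3}}
\newcommand{\at}[1]{\langle #1\rangle}

\title{A short syntactic soundness proof for free-variable tableaux
with inner Skolemization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of a theorem of Bonichon and Hermant: a closed
classical free-variable tableau with on-the-fly inner Skolemization can be
translated into a cut-free sequent proof of its instantiated root. As in
their work, each $\delta$-step creates a new Skolem symbol, and the
instantiated root contains none. We sort the $\delta$-steps and remove them
by one induction on their number. The argument uses neither models nor cut
elimination. It also bounds the number of logical inferences of the sequent
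proof by a double exponential in the number of steps of the tableau.
\end{abstract}

\section{Introduction}

Free-variable tableaux~\cite{Fit96} postpone the choice of instances until
branches are closed. An existential witness must then be named before the
other terms on its branch are known, and a Skolem term is used for this
purpose. With inner Skolemization~\cite{HS94}, that term depends only on the
free variables of the formula being expanded. After unification the witness
need not be fresh, so a closed tableau is in general not a sequent proof.

Bonichon and Hermant~\cite{BH15} showed that it can be transformed into one,
by syntactic means and without cuts. Both features matter. A syntactic
transformation produces certificates for a proof checker. A transformation
that does not rely on cut elimination can be combined with the completeness
of tableaux to \emph{prove} cut elimination.

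Their construction grows the sequent proof from its root. Since parts of the
unfinished proof get duplicated, it has to maintain maps between the open
leaves of several trees, through a nested induction. We keep their basic
move, which is to weaken, apply the $\delta$-rule and start again from the
root formulas. But we treat the $\delta$-steps in the order in which their
witnesses depend on each other, wherever they lie in the tree, and we graft
only \emph{finished} proofs. No leaves have to be tracked, and the whole
argument consists of two short lemmas and a renaming of terms.

\section{Free-Variable Tableaux}
\label{sec:tab}

We work in classical first-order logic. Bound variables $x,y$ are kept apart
from free variables $X,Y$. The letters $\Gamma,\Delta$ denote finite sets of
formulas, and a comma denotes union. If $F$ is $Qx\,A$ or $\neg Qx\,A$, where
$Q$ is a quantifier, then $F\at{t}$ denotes $A[x:=t]$ or $\neg A[x:=t]$
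respectively.

A \emph{tableau} rooted at $\Gamma$ is a finite tree of sets of formulas,
grown from the single node $\Gamma$ by the steps of Figure~\ref{fig:rules},
which follows Smullyan's classification~\cite{Smu68}. A step selects a leaf
$\Delta$ and a \emph{principal formula} $F\in\Delta$. It gives the leaf one
child, or two for $\beta$. Each child consists of $\Delta$ and the added
formulas.

\begin{figure}[ht]
\[
\begin{array}{c@{\quad}l@{\quad}l@{\qquad}|@{\qquad}c@{\quad}l@{\quad}l}
 & F & \text{added} & & F & \text{added}\\ \hline
\alpha & A\wedge B & A,\ B &
\beta & A\vee B & A \mid B\\
\alpha & \neg(A\vee B) & \neg A,\ \neg B &
\beta & \neg(A\wedge B) & \neg A \mid \neg B\\
\alpha & \neg(A\Rightarrow B) & A,\ \neg B &
\beta & A\Rightarrow B & \neg A \mid B\\
\alpha & \neg\neg A & A & & & \\ \hline
\gamma & \forall x\,A,\ \neg\exists x\,A & F\at{t} &
\delta & \exists x\,A,\ \neg\forall x\,A & F\at{t}
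\end{array}
\]
\caption{The logical rules of both calculi}
\label{fig:rules}
\end{figure}

In a $\gamma$-step, $t$ is a new free variable. In a $\delta$-step, $t$ is
the \emph{Skolem term} $f(X_1,\dots,X_k)$, where $X_1,\dots,X_k$ are the free
variables of $F$ and the \emph{Skolem symbol} $f$ is new to the tableau.

The tableau is \emph{closed with unifier $\sigma$} if every leaf contains
formulas $A$ and $\neg B$ with $\sigma A=\sigma B$. In~\cite{BH15} these
equations are collected in a constraint store, and $\sigma$ is any solution
of the final store. As is done there, we read the free variables left by
$\sigma$ as new constants, so that $\sigma$ is ground.

The unifier is not applied while the tree is built, and the steps substitute
only for bound variables. Therefore:
\begin{itemize}
\item[(S)] a Skolem symbol occurs in the tableau only as the head of the very
term $f(X_1,\dots,X_k)$ with which it was introduced.
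\end{itemize}

\section{Sequent Calculus}

The target is the one-sided calculus \GS{} as presented in~\cite{BH15}. Its
sequents have the form $\Delta\vdash$, where $\Delta$ has no free
variables.\footnote{Using multisets would change nothing. Logical rules keep
their principal formula and weakening is explicit, so a proof on sets can be
replayed on multisets.} Its \emph{logical rules} are those of
Figure~\ref{fig:rules}, with the node as conclusion and its children as
premises. In the $\gamma$-rule, $t$ is any ground term. In the $\delta$-rule,
$t$ is a constant that is \emph{fresh}, meaning that it does not occur in the
conclusion. The only other rules are the axiom and weakening:
\[
\frac{}{\Delta,A,\neg A\vdash}\ \text{ax}
\qquad\qquad
\frac{\Delta\vdash}{\Delta,A\vdash}\ \text{w}
\]
In particular, there is no cut rule. In derivations, the label w stands for
any number of weakenings, possibly none.

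\section{Soundness Proof}

Our goal is the following statement, Theorem~1 of~\cite{BH15}.

\begin{theorem}[Soundness with respect to \GS]
\label{thm:main}
Let $T$ be a tableau rooted at $\Gamma$ and closed with unifier $\sigma$,
such that no Skolem symbol of $T$ occurs in $\sigma\Gamma$. Then
$\sigma\Gamma\vdash$ has a \GS{} proof, which can be computed from $T$ and
$\sigma$.
\end{theorem}

The condition on Skolem symbols holds automatically when $\Gamma$ is a set of
sentences. It is left implicit in the statement of~\cite{BH15}, and is
invoked in the base case of their $\delta$-theorem. It cannot be dropped. The
root $\exists x\,P(x),\neg P(X)$ expands to $P(c)$ and closes with $X:=c$,
although $\exists x\,P(x),\neg P(c)$ is satisfiable.

\subsection{The Problem and the Idea}

Take the drinker principle, with
$\Gamma=\{\neg\exists x\,(P(x)\Rightarrow\forall y\,P(y))\}$. A
$\gamma$-step and an $\alpha$-step produce $P(X)$ and
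$D=\neg\forall y\,P(y)$. A $\delta$-step adds $\neg P(c)$, and $X:=c$ closes
the tableau. The left side of Figure~\ref{fig:drinker} shows the instantiated
tree, upside down. It is not a \GS{} proof, because $c$ occurs in the
conclusion of the $\delta$-inference.

\begin{figure}[ht]
\centering
\AxiomC{}
\RightLabel{ax}
\UnaryInfC{$\Gamma,B,P(c),D,\neg P(c)\vdash$}
\RightLabel{$\delta$ (illegal)}
\UnaryInfC{$\Gamma,B,P(c),D\vdash$}
\RightLabel{$\alpha$}
\UnaryInfC{$\Gamma,B\vdash$}
\RightLabel{$\gamma$}
\UnaryInfC{$\Gamma\vdash$}
\DisplayProof
\quad
\AxiomC{}
\RightLabel{ax}
\UnaryInfC{$\Gamma,\neg P(c),B,P(c),D\vdash$}
\RightLabel{$\alpha$}
\UnaryInfC{$\Gamma,\neg P(c),B\vdash$}
\RightLabel{$\gamma$}
\UnaryInfC{$\Gamma,\neg P(c)\vdash$}
\RightLabel{w}
\UnaryInfC{$\Gamma,D,\neg P(c)\vdash$}
\RightLabel{$\delta$}
\UnaryInfC{$\Gamma,D\vdash$}
\RightLabel{w}
\UnaryInfC{$\Gamma,B,P(c),D\vdash$}
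\RightLabel{$\alpha$}
\UnaryInfC{$\Gamma,B\vdash$}
\RightLabel{$\gamma$}
\UnaryInfC{$\Gamma\vdash$}
\DisplayProof
\caption{The instantiated tableau and its translation, with
$B=\neg(P(c)\Rightarrow\forall y\,P(y))$}
\label{fig:drinker}
\end{figure}

If $\neg P(c)$ were assumed at the root, the $\delta$-inference would be
superfluous, and the rest of the tree would prove $\Gamma,\neg P(c)\vdash$.
From this a legal $\delta$-inference gives $\Gamma,D\vdash$, and weakening
gives the conclusion of the illegal one. The result is on the right side of
the figure.

When there are several $\delta$-inferences, the formula assumed at the root
must not contain the witnesses of the others. So we need to find a suitable
order for them.

\subsection{Drafts and the Order of Witnesses}

\begin{definition}[Draft]
A \emph{draft} of $\Gamma\vdash$ is a finite tree of sequents with root
$\Gamma\vdash$ such that:
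\begin{enumerate}
\item[(a)] every leaf comes with a \GS{} proof;
\item[(b)] every inference is an instance of a logical rule of \GS, except
that the constants of $\delta$-inferences need not be fresh;
\item[(c)] the $\delta$-inferences are numbered $1,\dots,n$ and, if the
$i$-th has principal formula $D_i$ and adds $W_i=D_i\at{c_i}$, then
\[
c_i \text{ does not occur in } \Gamma,W_1,\dots,W_{i-1},D_i.
\]
\end{enumerate}
\end{definition}

The inferences of the proofs in (a) do not count as inferences of the draft.
The numbering in (c) need not follow the shape of the tree. Since logical
rules only add formulas, every sequent of a draft contains $\Gamma$.

To get a draft from the tableau $T$ of Theorem~\ref{thm:main}, we sort its
$\delta$-steps. Write $E_i$ for the principal formula of step $i$ and $s_i$
for its Skolem term. Number the steps so that the depth of the term
$\sigma s_i$ is nondecreasing in $i$, and break ties by the order in which
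the steps were performed.

\begin{lemma}
\label{lem:order}
If $\sigma s_j$ occurs in $\sigma E_i$, then $j<i$.
\end{lemma}

\begin{proof}
Consider an occurrence of $\sigma s_j$ in $\sigma E_i$. Its head symbol comes
either from $\sigma$ or from $E_i$.

In the first case, $\sigma s_j$ is a subterm of $\sigma X$ for some free
variable $X$ of $E_i$. Since $X$ is an argument of $s_i$, the term
$\sigma s_j$ is strictly less deep than $\sigma s_i$, and $j<i$.

In the second case, $s_j$ itself occurs in $E_i$, by (S). So step $j$ was
performed before step $i$. Moreover, the arguments of $s_j$ are free
variables of $E_i$, hence arguments of $s_i$, so $\sigma s_j$ is at most as
deep as $\sigma s_i$. Again $j<i$.\qed
\end{proof}

The subterm order alone would not suffice. From
$\exists x\,\exists y\,P(x,y)$ we get Skolem constants $c$ and $d$, neither a
subterm of the other, and yet $c$ is not fresh once $P(c,d)$ is assumed.

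\subsection{From Drafts to Proofs}

\begin{lemma}[$\delta$-lemma]
\label{lem:delta}
If $\Gamma\vdash$ has a draft, then it has a \GS{} proof.
\end{lemma}

\begin{proof}
We use induction on the number $n$ of $\delta$-inferences of the draft, for
all $\Gamma$ at once. If $n=0$, the draft with the proofs of its leaves is a
\GS{} proof. Otherwise, let $\delta$-inference number~$1$ have conclusion
$\Delta\vdash$ and premise $\Delta,W_1\vdash$.

\smallskip\noindent\textbf{Assume.}
Add $W_1$ to every sequent of the draft. The leaves remain provable, by
weakening. The premise and the conclusion of inference~$1$ are now equal, so
we merge them and delete this inference. The other inferences still satisfy
(b). Condition (c) for the remaining $\delta$-inferences is unchanged, $W_1$
being now part of the root. We thus have a draft of $\Gamma,W_1\vdash$ with
$n-1$ $\delta$-inferences. By the induction hypothesis, this sequent has a
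\GS{} proof $\pi$.

\smallskip\noindent\textbf{Discharge.}
By (c), $c_1$ does not occur in $\Gamma,D_1$. Also, $\Delta$ contains
$\Gamma$ and $D_1$. Hence the following is a \GS{} proof:
\begin{prooftree}
\AxiomC{$\pi$}
\noLine
\UnaryInfC{$\Gamma,W_1\vdash$}
\RightLabel{w}
\UnaryInfC{$\Gamma,D_1,W_1\vdash$}
\RightLabel{$\delta$}
\UnaryInfC{$\Gamma,D_1\vdash$}
\RightLabel{w}
\UnaryInfC{$\Delta\vdash$}
\end{prooftree}

\noindent\textbf{Prune.}
Return to the original draft, and remove inference~$1$ together with
everything above it. Its conclusion $\Delta\vdash$ becomes a leaf, which we
have just proved. Condition (c) passes to any subsequence of the
$\delta$-inferences. We thus have a draft of $\Gamma\vdash$ with fewer than
$n$ $\delta$-inferences, and the induction hypothesis gives a \GS{} proof of
$\Gamma\vdash$.\qed
\end{proof}

It remains to rename Skolem terms into constants.

\begin{proof}[of Theorem~\ref{thm:main}]
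For each ground term $u$ whose head is a Skolem symbol, take a distinct new
constant $c_u$. For a formula or an instantiating term $e$ of $T$, let $e^*$
be obtained from $\sigma e$ by replacing each maximal subterm $u$ with a
Skolem head by $c_u$. By (S), no bound variable lies below a Skolem symbol.
So the replaced subterms are ground, and $(F\at{t})^*=F^*\at{t^*}$. The map
$*$ also commutes with connectives and quantifiers.

Apply $*$ to every formula of $T$ and read the nodes as sequents. By
hypothesis, the root becomes $\sigma\Gamma\vdash$, which contains no $c_u$.
We check that the tree is a draft.
\begin{enumerate}
\item[(a)] The leaves are axioms, because $\sigma A=\sigma B$ implies
$A^*=B^*$.
\item[(b)] By the commutations above, each step becomes an inference of the
same kind. The $i$-th $\delta$-step gets the principal formula $D_i=E_i^*$
and the constant $c_i=c_{\sigma s_i}$.
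\item[(c)] If $c_i$ occurs in $D_k$, then $\sigma s_i$ occurs in
$\sigma E_k$, so $i<k$ by Lemma~\ref{lem:order}. Thus $c_i$ occurs in none of
$\sigma\Gamma,D_1,\dots,D_i$. For $k<i$ we have $c_k\neq c_i$, since $s_k$
and $s_i$ have different heads. So $c_i$ does not occur in
$W_k=D_k\at{c_k}$ either.
\end{enumerate}
Lemma~\ref{lem:delta} now gives a \GS{} proof of $\sigma\Gamma\vdash$. All
the constructions used are effective.\qed
\end{proof}

\subsection{Size of the Translation}

A bound can be read off the same induction. Define the \emph{height} of a
tableau, a draft or a proof as the largest number of $\alpha$-, $\beta$-,
$\gamma$- and $\delta$-rules on one of its paths.

\begin{corollary}
\label{cor:size}
Suppose that the tableau of Theorem~\ref{thm:main} has height $h$ and $n$
$\delta$-steps. Then the resulting \GS{} proof has height at most
$H_n=2^n(h+1)-1$, and therefore fewer than $2^{H_n}$ logical inferences.
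\end{corollary}

\begin{proof}
Consider a draft of height at most $h$, with at most $n$ $\delta$-inferences,
whose leaves have proofs of height at most $\ell$. We show by induction on
$n$, for all $\ell$, that Lemma~\ref{lem:delta} returns a proof of height at
most $H_n+\ell$. This is clear if there is no $\delta$-inference. Otherwise,
$\pi$ has height at most $H_{n-1}+\ell$. So the leaves of the pruned draft
have proofs of height at most $H_{n-1}+\ell+1$, and the final proof has
height at most $2H_{n-1}+1+\ell=H_n+\ell$. For the draft obtained from $T$ we
have $\ell=0$. The count of inferences follows because rules have at most two
premises.\qed
\end{proof}

\section{Related Work and Conclusion}

Theorem~\ref{thm:main} is due to Bonichon and Hermant~\cite{BH15}, and so are
the example of Figure~\ref{fig:drinker} and the pattern of weakenings in our
Discharge step. Their proof relies on initial parts, partial links, links,
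bilinks and parallel extensions. Its core is a lexicographic induction on a
Skolem term and a partial proof, with five cases in the inductive step.
Lemma~\ref{lem:delta} replaces this apparatus, and makes no case distinction
on rules. Rosain, Bonichon, Cailler and Hermant~\cite{RBCH24} later developed
and implemented a generic deskolemization strategy. Their framework is
parametric in the rules and also covers pre-inner Skolemization, where Skolem
symbols are reused. We have not treated that variant.

Two other routes to provability in \GS{} rest on a major theorem. The first
combines the semantic soundness of tableaux~\cite{HS94}, recently formalized
by Rosain and Cailler~\cite{RC26}, with the completeness of the cut-free
calculus. It does not translate the given tableau. The second is the argument
given by Aguilera and Baaz for their calculi $\mathsf{LK}^{+}$ and
$\mathsf{LK}^{++}$ with relaxed eigenvariable
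conditions~\cite[Theorem~2.8]{AB19}. It adds hypotheses
$\exists x\,A\Rightarrow A[x:=c]$ and removes them by cuts against drinker
formulas. To obtain Theorem~\ref{thm:main} in this way, one still needs the
renaming and an acyclicity argument such as Lemma~\ref{lem:order}, and then
Gentzen's cut elimination theorem where we use Lemma~\ref{lem:delta}. Neither
route can serve to prove cut elimination from the completeness of tableaux.

Our ingredients have precedents. Condition (c) is a linearly ordered form of
the conditions on eigenvariables in~\cite{AB19}. Similar conditions appear in
Miller's expansion proofs~\cite{Mil87} and in Komara's ranked Henkin
constants~\cite{Kom19}. Replacing Skolem terms by eigenvariables is standard
in deskolemization, for which Baaz, Hetzl and Weller~\cite{BHW12} prove
exponential bounds in the case of cut-free proofs and structural
Skolemization. The Assume step is the usual inversion of a $\delta$-rule, as
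in~\cite[Lemma~6.4]{Kom19}. Apart from~\cite{BH15}, the construction closest
to Lemma~\ref{lem:delta} is the translation of cut-free $\mathsf{LK}^{++}$
into $\mathsf{LK}^{+}$ presented by Baaz and
Gamsakhurdia~\cite[Theorem~8]{BG26}. It too extracts a derivation of the
end-sequent extended by a witness formula, and grafts it above the quantifier
inferences. Its target, however, still has a relaxed eigenvariable condition.
Our observation is that, if one starts with a witness that depends on no
other and finishes the proof before grafting it, this move restores ordinary
freshness.

Corollary~\ref{cor:size} calls for a comment. In~\cite{BH15}, non-elementary
growth is described as unavoidable, with reference to speed-up results such
as~\cite{BF95}. For the $\delta$-rule of Section~\ref{sec:tab}, and counting
logical inferences, the corollary shows that it can be avoided. It says
nothing about more liberal rules such as $\delta^*$. Since drafts are close
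to cut-free $\mathsf{LK}^{+}$ proofs, the bound also appears to conflict with
the non-elementary speed-up of $\mathsf{LK}^{+}$ over $\mathsf{LK}$ stated
in~\cite[Theorem~2.6]{AB19}. We do not resolve this discrepancy here. None of
our proofs depends on a cited result.

Finally, Lemma~\ref{lem:delta} uses very little of the calculus. It needs
weakening, and it needs the rules other than $\delta$ to keep their
conclusion in their premises and to remain valid when a formula is added to
the context. This makes it a natural starting point for the extension to
deduction modulo proposed in~\cite{BH15}.

\end{document}
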